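# How Much Domain Knowledge Does Donor Selection Need? Sharp Bounds for Linear Gaussian Synthetic Control Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic control (SC) should be built from donors that the intervention did not reach. O'Riordan and Gilligan-Lee proposed screening donors by forecasting them, so that less of this knowledge has to come from an expert. We ask how far any method can go in that direction. Our setting is a linear Gaussian factor model with known parameters, in which up to a fixed fraction $\lambda<1$ of the $N$ donors suffer arbitrary mean shifts. We count domain knowledge in *audits*: the analyst adaptively chooses $q$ donors and is told whether each is valid.

For bounded loadings and a fixed forecast covariance, every procedure has worst-case mean squared error of order at least $1/(q+\log N)$. For a fixed number of latents, under a robust completeness condition and with $\log N\ll q\ll N$, we determine the minimax risk to first order. The formula involves a universal constant $\kappa\approx1.447$. With identical loadings, the best use of the whole pool is equivalent to multiplying the budget of a simple random audit by $\kappa/\lambda$, which is $1.81$ when 80% of donors may be invalid. If in addition the sign of the spillovers is known and $N^c\le q\le N^{1-c}$, then $\kappa$ is replaced by $\frac12\log(N/q)$.

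## 1 Introduction

SC models (Abadie and Gardeazabal, 2003; Abadie et al., 2010) estimate what would have happened to a treated unit by combining donor units that share its latent causes. A donor is *valid* if no effect of the intervention spills over to it. Validity is traditionally argued unit by unit, which is impractical for thousands of donors.

O'Riordan and Gilligan-Lee (2024), henceforth OGL, set out to lighten this burden. They forecast each donor from pre-intervention data and discard those that miss their forecasts. They present this as a supplement to partial domain knowledge, and illustrate it on pools in which 80% of donors are invalid. They leave open how much domain knowledge is still needed.

How many donors must an expert examine to reach a given accuracy, if the data are used as well as possible? To answer this, we give the analyst the true loadings, the true forecast distribution, all the donor data, and an error-free expert who can be consulted about $q$ donors. The analyst may choose whom to ask about after seeing the data. Spillovers of every size are allowed.

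Our contributions are:

1. A finite-sample lower bound for all procedures and all loadings (Theorem 3.1). For bounded loadings, the whole unaudited pool contributes to this bound no more than $O(\log N)$ audits do.
2. The first-order minimax risk for robustly complete pools when $\log N\ll q\ll N$ (Theorem 3.2). A valid majority is not required.
3. A procedure that approaches this risk. It audits donors whose residuals are about $1.46$ noise standard deviations from zero.
4. The first-order minimax risk when spillovers have a known sign, for identical loadings and polynomial budgets (Theorem 3.3).

## 2 Related work

**Spillovers in Synthetic Controls.** Cao and Dowd (2019) and Di Stefano and Mellace (2024) assume knowledge of which units may be affected. He et al. (2024) replace this with a valid majority, or with sparsity of the large spillovers, and use robust regression. Wei (2026) works without a designated set of unaffected donors, and Celli et al. (2026) compare donor-based with forecast-based counterfactuals. OGL bound the bias from retained invalid donors in terms of the size of their spillovers. Our risk bounds do not restrict that size.

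**Mean-Shift Contamination.** With identical loadings and no audits, our problem is that of estimating an empirical null mean. The closest result is by Kotekal and Gao (2024), who show that the optimal squared error has order $1/\log N$ for fixed $\lambda<1/2$. For shifts of known sign the order is $1/\log^3N$ (Carpentier et al., 2021).

Hiding a change of location by matching low Fourier frequencies is an established technique (Cai and Jin, 2010; Kotekal and Gao, 2024; Diakonikolas et al., 2026). So is hiding it by matching moments (Carpentier et al., 2021). We use both. Our constructions must also make *adaptively requested labels* as uninformative as possible, to the exact constant. We know of no earlier result of that kind for this model.

**Verified Data.** Castelli and Cover (1996) compare labelled and unlabelled observations in mixtures. Charikar et al. (2017) combine a small trusted sample with a large corrupted one. Zrnic and Candès (2024) choose which labels to collect for inference, and Bressan et al. (2026) use label queries to find corrupted vertices in graphs. Our allocation of audits follows Neyman's stratified sampling and the $\ell_1$ duality of Elfving (1952).

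## 3 Methods

### 3.1 Synthetic Control Model With Audits

Write $\varphi$ for the standard normal density.

**Definition 3.1 (Linear Gaussian SC Model).** Conditionally on the pre-intervention data, the latents $u\in\mathbb R^M$, donors $x_1,\dots,x_N$ and target $y$ satisfy

$$
u\sim\mathcal N(m,\Sigma),\qquad x_i=b_i^\top u+s_i+\epsilon_i,\qquad y=a^\top u+\tau+\epsilon_y .
$$

The errors $\epsilon_i\sim\mathcal N(0,1)$ and $\epsilon_y\sim\mathcal N(0,\sigma_y^2)$ are independent of each other and of $u$. The quantities $m$, $\Sigma\succ0$, $a\ne0$ and $b_i$ are known. The effect $\tau$ and the spillovers $s_i$ are unknown constants. Donor $i$ is valid if $s_i=0$. At most $\lambda N$ donors are invalid, where $0<\lambda<1$.

Each donor has been divided by its noise standard deviation. Under linear Gaussian latent dynamics with serially independent errors, as in OGL's simulations, $(m,\Sigma)$ is the Kalman forecast.

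The definition also covers OGL's time averaging over a window with constant effects. The deviations from the window averages contain no spillover and are independent of the averaged errors, so they can be included in the conditioning.

**Definition 3.2 (Audit Procedure).** A procedure observes $(x,y)$ and makes at most $q$ audits. An audit names a donor and returns whether it is valid. Each choice may depend on the data, earlier answers and independent randomness. The procedure then outputs an estimate $\hat\mu$ of the counterfactual mean $a^\top u$. The minimax risk is

$$
R(q)=\inf_{\text{procedures}}\ \sup_{s,\tau}\ \mathbb E(\hat\mu-a^\top u)^2 .
$$

Either of OGL's screens, followed by any SC fit and their debiasing step, is a procedure with $q=0$. Knowing the status of a fixed list of $q$ donors is also a special case. If $\hat\mu$ does not use $y$, as in our upper bounds, then $y-\hat\mu$ estimates $\tau$ with the same mean squared error plus $\sigma_y^2$.

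For Theorem 3.2, the valid donors must be proxies for the latents whichever donors they turn out to be.

**Definition 3.3 (Robust Completeness).** The pool is robustly complete with constants $B,\gamma_0>0$ if $\|b_i\|\le B$ for all $i$, and

$$
\sum_{i\in S}b_ib_i^\top\succeq\gamma_0N I\quad\text{whenever }|S|\ge(1-\lambda-\gamma_0)N .
$$

### 3.2 The Value of an Audit: Theory

Let $y_*\approx2.065$ be the positive solution of $y\tanh y=2$. Set

$$
\kappa=\frac e2\,\frac{y_*^2}{\cosh y_*}\approx1.447,\qquad x_*=\frac{y_*}{\sqrt2}\approx1.460 .
$$

The loadings enter through

$$
F(v)=\frac1N\sum_{i=1}^N\rho(b_i^\top v),\qquad \rho(t)=\frac{t^2}{1+t^2}.
$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $0\le q\le N$ and $0<\gamma<1/2$. If $F(v)\le\lambda-2\gamma$ and $\beta=\max(1,\max_i|b_i^\top v|)$, then*

$$
R(q)\ \ge\ (a^\top v)^2\left[\frac1{\kappa q+v^\top\Sigma^{-1}v+C\beta^2\gamma^{-2}\log N}-e^{-2\gamma^2N}\right].
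$$

The proof is in Appendix A. The three terms in the denominator correspond to the expert, the forecast and the unaudited pool.

Fix $\lambda,a,\Sigma$ and suppose $\|b_i\|\le B$. Taking $\gamma=\lambda/4$ and $v=\sqrt{\lambda/2}\,a/(B\|a\|)$ gives, for some $c>0$ and all large $N$,

$$
R(q)\ge\frac{c}{q+\log N}\qquad(0\le q\le N).
$$

In a robustly complete pool, an analyst who knows every donor's status has risk $O(1/N)$ by least squares. Matching that order therefore requires auditing a constant fraction of the pool.

The constant in Theorem 3.1 and its dependence on the loadings are both sharp.

**Theorem 3.2.** *Fix $M,\lambda,B,\gamma_0$. Consider a sequence of robustly complete pools with $N\to\infty$ and $N^{-1}I\preceq\Sigma\preceq BI$. If $q/\log N\to\infty$ and $q/N\to0$, then*

$$
R(q)=(1+o(1))\max_{v:\,F(v)\le\lambda}\ \frac{(a^\top v)^2}{\kappa q+v^\top\Sigma^{-1}v}. \tag{1}
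$$

The proof is in Appendix B. The covariance $\Sigma$ may shrink with $N$, so (1) covers forecasts that are as informative as the audits.

To see where (1) comes from, suppose Nature wants to hide a small displacement of the latents along $v$. It makes donor $i$ invalid with probability $\rho(b_i^\top v)$, using spillovers $\pm\sqrt2$. A few further spillovers conceal the displacement from the unaudited data.

Auditing a donor whose true residual $x_i-b_i^\top u$ equals $z$ then yields Fisher information at most about $ez^2/\cosh(\sqrt2z)$, whatever its loading. This quantity peaks at $z=\pm x_*$, where it equals $\kappa$, and vanishes at $z=0$. The donors that fit best are thus poor ones to ask about. The fraction of donors that Nature must contaminate is $F(v)$.

### 3.3 The Value of an Audit: An Optimal Procedure

Algorithm 1 compares the numbers of valid donors in two narrow windows on either side of a pilot fit. For a small $\eta>0$, let

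$$
I_+=[x_*,x_*+\eta],\qquad I_-=-I_+,\qquad A_1=\int_{I_+}z\varphi(z)\,dz .
$$

Partition the ball of radius $B$ into $K=K(\eta)$ sets of diameter at most $\eta$. This divides the donors into *cells* by loading. Cell $j$ has $n_j$ donors, and $\bar b_j$ is the loading of one of them. It is *large* if $n_j\ge\eta N/K$.

**Algorithm 1 (Two-Window Audit).**

1. Audit $q_0=\lceil\eta q\rceil$ donors drawn uniformly without replacement. Let $G=\sum b_ib_i^\top$, summed over the valid ones. Unless $G\succeq\frac12\gamma_0q_0I$, output $a^\top m$ and stop. Let $\tilde u$ be the least-squares estimate of $u$ from these valid donors.
2. Let $\hat\alpha_j$ be the valid fraction of the pilot donors in cell $j$, or zero if there are none. Call the cell *usable* if it is large and $\hat\alpha_j\ge\eta$. For usable cells set $c_j=\sqrt{(1-\hat\alpha_j)/\hat\alpha_j}+\eta^{1/4}$.
3. Choose weights $w_j$ on the usable cells to minimise
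$$
Q(w)=\frac{W^2}{\kappa q}+a_w^\top\Sigma a_w,\qquad W=\sum_jc_j|w_j|,\qquad a_w=a-\sum_jw_j\bar b_j .
$$
4. For each $j$ with $w_j\neq0$, let $D_j^\pm$ be the non-pilot donors in cell $j$ with $x_i-b_i^\top\tilde u\in I_\pm$. From each set, audit $q_j=\lceil(1-2\eta)q\,c_j|w_j|/(2W)\rceil$ uniform draws with replacement. Let $\hat T_j^\pm$ be $|D_j^\pm|$ times the valid fraction found, or zero if the set is empty.
5. Put $\hat t_j=(\hat T_j^+-\hat T_j^-)/(2n_j\hat\alpha_jA_1)$ and output
$$
\hat\mu=a^\top m+\sum_jw_j\big(\bar b_j^\top(\tilde u-m)+\hat t_j\big).
$$

The algorithm uses at most $(1-\eta)q+2K+1\le q$ audits for large $q$. Under the assumptions of Theorem 3.2, its worst-case risk is asymptotically within a factor $1+O(\eta^{1/4})$ of (1).

### 3.4 Spillovers of Known Sign

An expert may also know the direction of the spillovers. Let $R^-(q)$ be the minimax risk when all $s_i\le0$.

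**Theorem 3.3.** *Let $M=1$ and $a=b_1=\dots=b_N=1$. Fix $\Sigma$, $\lambda$ and $c\in(0,1/2)$. If $N\to\infty$ and $N^c\le q\le N^{1-c}$, then*

$$
R^-(q)=(1+o(1))\,\frac{2\lambda}{(1-\lambda)\,q\log(N/q)} .
$$

The proof is in Appendix C. In this regime, enlarging the pool has no first-order effect when the sign is unknown. When the sign is known, it increases the value of every audit.

## 4 Examples

### 4.1 Identical Loadings

In OGL's main simulation, the target and all donors have the same loading vector, so only one combination of the latents matters. Take $M=1$ and $a=b_i=1$. Then $F(v)\le\lambda$ means $v^2\le\lambda/(1-\lambda)$, and (1) becomes

$$
R(q)\sim\Big(\Sigma^{-1}+\frac\kappa\lambda(1-\lambda)q\Big)^{-1}.
$$

Compare an analyst who audits at random, combines the valid donors found with the forecast, and ignores all other donors. That analyst's worst-case risk is asymptotically $(\Sigma^{-1}+(1-\lambda)q)^{-1}$.

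The best combination of screening, reweighting and adaptive auditing therefore multiplies the effective budget by exactly $\kappa/\lambda$. At OGL's value $\lambda=0.8$, it saves about 45% of the expert's work, and no method saves more. This is a worst-case statement. A screen can do much better on a particular pool whose spillovers are large.

### 4.2 One Block of Donors per Latent

Split the pool into $M$ equal blocks, each loading with coefficient one on its own latent, and let $a^\top u=u_1$. Robust completeness holds when $\lambda<1/M$. For fixed $\Sigma$, (1) gives

$$
R(q)\sim\frac{M\lambda}{(1-M\lambda)\,\kappa q}.
$$

The constant diverges as it becomes possible for every proxy of $u_1$ to be invalid. This quantifies the approach to the situation, discussed by OGL, in which a relevant latent has no selected donor.

## 5 Conclusion

In the linear Gaussian model, data can replace only a limited amount of knowledge about donor validity when spillovers are unrestricted. Theorems 3.2 and 3.3 determine that amount to first order in their stated regimes.

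The lower bounds remain valid for an analyst who must estimate the model. The matching upper bounds assume known parameters and are asymptotic. We have not determined the constants when $q$ is of order $\log N$ or of order $N$, nor when the expert makes mistakes.

# Appendix

## A Proof of Theorem 3.1

The constant $\kappa$ is the value of a saddle point. Part (i) below is used for the lower bound and part (ii) for the upper bound.

**Lemma A.1.** *Let $g(z)=\frac12[\varphi(z-\sqrt2)+\varphi(z+\sqrt2)]$ and $L(x)=\sup_h e^{-h^2/2}\cosh(hx)$.*

*(i) For all $z$, $\varphi(z)/g(z)\le e$ and $z^2\varphi(z)/g(z)\le\kappa$.*

*(ii) $L$ is finite, even and convex, and $L(x_*)=x_*^2/\kappa$.*

*Proof.* We have $\varphi(z)/g(z)=e/\cosh(\sqrt2z)$. The function $y^2/\cosh y$ is largest where $y\tanh y=2$. This proves (i).

$L$ is a supremum of even convex functions and is at most $e^{x^2/2}$. The derivative of $\log\cosh(hx_*)-h^2/2$ is $x_*\tanh(hx_*)-h$. This derivative is strictly concave on $h>0$ and vanishes at $0$ and $\sqrt2$. So the maximum is at $h=\sqrt2$, and $L(x_*)=e^{-1}\cosh y_*=x_*^2/\kappa$. ∎

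We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\theta$ have density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Suppose the likelihood is absolutely continuous in $\theta$, with mean-zero score and Fisher information at most $\mathcal J$. Then every estimator of $\theta$ has mean squared error at least $1/(\mathcal J+\pi^2/\theta_0^2)$.

Fix $v$ and $0<\theta_0\le1/2$. For each $|\theta|\le\theta_0$, let the spillovers be independent random variables, independent of $u$ and the errors, with laws depending on $\theta$. Put

$$
z_i=\theta\,b_i^\top v+s_i+\epsilon_i .
$$

Let $f_i$ be the density of $z_i$, and $p_i$ its sub-density on the event $s_i=0$. Assume that $0<p_i<f_i$, that both are smooth in $\theta$, and that $\int\partial_\theta f_i=0$. These conditions hold in both constructions below. Define

$$
J_i(z)=\frac{p_i(z)}{f_i(z)-p_i(z)}\big(\partial_\theta\log p_i(z)-\partial_\theta\log f_i(z)\big)^2 .
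$$

**Lemma A.2.** *Suppose that for every $\theta$ we have $\sum_i\mathbb P_\theta(s_i\ne0)\le(\lambda-\gamma)N$ and*

$$
\sum_i\mathbb E_\theta\big(\partial_\theta\log f_i(z_i)\big)^2+\mathbb E_\theta\max_{|S|\le q}\sum_{i\in S}J_i(z_i)\le\mathcal I .
$$

*Then*

$$
R(q)\ge(a^\top v)^2\left[\frac1{\mathcal I+v^\top\Sigma^{-1}v+\pi^2/\theta_0^2}-e^{-2\gamma^2N}\right].
$$

*If all $s_i\le0$ almost surely, the same bound holds for $R^-(q)$.*

*Proof.* We may assume that $a^\top v\ne0$ and that no donor is audited twice. Draw $\theta$ from the cosine prior, independently of $u$ and the errors. Set $\tau=-\theta a^\top v$ and reveal $u'=u-\theta v$ to the analyst. Then

$$
x_i=b_i^\top u'+z_i,\qquad y=a^\top u'+\epsilon_y,\qquad a^\top u=a^\top u'+\theta\,a^\top v .
$$

Given $\theta$, the variables $u',z_1,\dots,z_N,\epsilon_y$ are independent. The vector $u'\sim\mathcal N(m-\theta v,\Sigma)$ carries information $v^\top\Sigma^{-1}v$, and $\epsilon_y$ carries none.

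Conditionally on these variables and the analyst's randomness, the validity indicators are independent Bernoulli variables with means $p_i(z_i)/f_i(z_i)$. The $i$th has Fisher information $J_i(z_i)$. Each audited index is a function of what has already been seen, so the scores of successive answers are martingale differences. The total information is therefore at most $\mathcal I+v^\top\Sigma^{-1}v$.

Given a procedure with worst-case risk $R'$, let $\hat\theta$ be $(\hat\mu-a^\top u')/(a^\top v)$ clipped to $[-\theta_0,\theta_0]$. By Hoeffding's inequality, more than $\lambda N$ donors are invalid with probability at most $e^{-2\gamma^2N}$. On that event $(\hat\theta-\theta)^2\le1$. Conditionally on any other value of $(\theta,s)$, Definition 3.1 holds. Hence

$$
\mathbb E(\hat\theta-\theta)^2\le R'/(a^\top v)^2+e^{-2\gamma^2N}.
$$

The van Trees inequality finishes the proof. ∎

*Proof of Theorem 3.1.* Here $C$ denotes absolute constants.

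**Step 1: a moving atom that the data barely see.** Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $k$ be the real Schwartz function with Fourier transform $\chi$, and let $\psi(x)=1/(\pi(1+x^2))$. There is an absolute $A\ge1$ with $|k'(x+h)|\le A\psi(x)$ for all $x$ and all $|h|\le1$.

Put $\omega=\sqrt{8\log N}$, $k_\omega(x)=\omega k(\omega x)$ and $\psi_\omega(x)=\omega\psi(\omega x)$. For $|t|\le\gamma/(2A\omega)$ define

$$
\nu_t=(1-\gamma)\delta_t+\Big[\gamma\psi_\omega(x)+(1-\gamma)\big(k_\omega(x)-k_\omega(x-t)\big)\Big]dx .
$$

Since $|k_\omega(x)-k_\omega(x-t)|\le A\omega|t|\psi_\omega(x)$, the bracket is at least $\gamma\psi_\omega/2$. The total mass is one, so $\nu_t$ is a probability measure.

Let $h_t=\nu_t*\varphi$ and $\Delta=\varphi-k_\omega*\varphi$. Then $\partial_th_t(x)=-(1-\gamma)\Delta'(x-t)$. The transform $\hat\Delta(\xi)=(1-\chi(\xi/\omega))e^{-\xi^2/2}$ vanishes for $|\xi|\le\omega$. Fourier inversion gives

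$$
(1+x^2)|\Delta'(x)|\le\big\|(1-\partial_\xi^2)(\xi\hat\Delta)\big\|_1\le C\int_\omega^\infty\xi^3e^{-\xi^2/2}d\xi\le Ce^{-\omega^2/4}=CN^{-2}.
$$

As $|t|\le1$, it follows that $|\partial_th_t|\le CN^{-2}\psi$. Also $\psi_\omega\ge\psi/\omega$ and $\psi*\varphi\ge\psi/C$, so $h_t\ge\gamma\psi/(C\omega)$. Therefore

$$
|\partial_th_t|\le\zeta h_t\quad\text{everywhere},\qquad\zeta=\frac C{\gamma N}. \tag{2}
$$

**Step 2: the spillovers.** Let $\theta_0=\gamma/(2A\omega\beta)$. For donor $i$ write $\beta_i=b_i^\top v$, $\rho_i=\rho(\beta_i)$ and $t=\theta\beta_i$. Give $t+s_i$ the law $P_i*\nu_t$, where

$$
P_i=(1-\rho_i)\delta_0+\tfrac12\rho_i(\delta_{\sqrt2}+\delta_{-\sqrt2}).
$$

Then $\mathbb P_\theta(s_i\ne0)\le\rho_i+\gamma$, and these probabilities sum to at most $(\lambda-\gamma)N$. Moreover,

$$
f_i=P_i*h_t,\qquad p_i(z)=(1-\gamma)(1-\rho_i)\varphi(z-t),\qquad f_i(z)-p_i(z)\ge(1-\gamma)\rho_i\,g(z-t).
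$$

**Step 3: the information.** Convolution preserves (2), so $|\partial_\theta\log f_i|\le|\beta_i|\zeta$. If $\beta_i=0$ then $J_i=0$. Otherwise $(1-\rho_i)/\rho_i=\beta_i^{-2}$, and Lemma A.1(i) gives

$$
J_i(z)\le\frac{\varphi(z-t)}{g(z-t)}\big(|z-t|+\zeta\big)^2\le\big(\sqrt\kappa+\sqrt e\,\zeta\big)^2 .
$$

Since $q\le N$, Lemma A.2 applies with

$$
\mathcal I=N\beta^2\zeta^2+q(\sqrt\kappa+\sqrt e\,\zeta)^2\le\kappa q+C\beta^2\gamma^{-2}.
$$

Finally, $\pi^2/\theta_0^2\le C\beta^2\gamma^{-2}\log N$. ∎

## B Proof of Theorem 3.2

Here $C$ depends only on $M,\lambda,B,\gamma_0$. Write

$$
\Psi(v)=\frac{(a^\top v)^2}{\kappa q+v^\top\Sigma^{-1}v},\qquad H(\lambda')=\sup_{F(v)\le\lambda'}\Psi(v).
$$

**Lemma B.1.**

*(i) There is $r\le C$ such that $F(v)\ge\lambda+\gamma_0/2$ whenever $\|v\|\ge r$.*

*(ii) If $\lambda/2\le\lambda_1\le\lambda_2<\lambda+\gamma_0/2$, then $H(\lambda_1)\ge(1-C(\lambda_2-\lambda_1))H(\lambda_2)$.*

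*(iii) $a^\top\Sigma a\le CqH(\lambda)$.*

*Proof.* (i) For $v\neq0$, robust completeness implies that fewer than $(1-\lambda-\gamma_0)N$ donors have $(b_i^\top v)^2<\gamma_0\|v\|^2$. Thus $F(v)\ge(\lambda+\gamma_0)\rho(\sqrt{\gamma_0}\|v\|)$, which suffices.

(ii) Let $F(v)\le\lambda_2$, so that $|b_i^\top v|\le Br$. For $0\le c\le1$ and $|t|\le Br$,

$$
\rho(ct)=\rho(t)\Big(1-\frac{1-c^2}{1+c^2t^2}\Big)\le\rho(t)\Big(1-\frac{1-c^2}{1+B^2r^2}\Big).
$$

Choose $1-c^2=(1+B^2r^2)(\lambda_2-\lambda_1)/\lambda_2$. If this exceeds one, the claim is trivial. Otherwise $F(cv)\le\lambda_1$ and $\Psi(cv)\ge c^2\Psi(v)$.

(iii) Let $r_0=\sqrt\lambda/B$ and $v=r_0\Sigma a/\|\Sigma a\|$. Then $F(v)\le\lambda$. Since $\|\Sigma a\|^2\le B\,a^\top\Sigma a$, we get $\Psi(v)\ge r_0^2\,a^\top\Sigma a/(\kappa qB+r_0^2)$. ∎

### B.1 Lower bound

Fix a small $\gamma$, and let $F(v)\le\lambda-2\gamma$. Then $\|v\|<r$, so $\beta\le C$ and $\kappa q+v^\top\Sigma^{-1}v\le CN$. Since $\log N=o(q)$, Theorem 3.1 gives $R(q)\ge(1-o(1))\Psi(v)$, uniformly in such $v$. By Lemma B.1(ii), $R(q)\ge(1-C\gamma-o(1))H(\lambda)$. Let $\gamma\to0$.

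### B.2 Upper bound

Fix a small $\eta$ and run Algorithm 1. The terms $o(\cdot)$ and $O_\eta(\cdot)$ may depend on $\eta$, but are uniform in $s$. Let $\alpha_j$ be the true valid fraction of cell $j$.

Let $\mathcal E$ be the event that the algorithm does not stop at its first step and that $|\hat\alpha_j-\alpha_j|\le q^{-1/4}$ for every large cell. This event depends only on which donors are in the pilot. Apply Hoeffding's inequality for sampling without replacement to the entries of $G$, and to the total and valid pilot counts of each cell. This gives $\mathbb P(\mathcal E^c)=o(q^{-2})$.

**Step 1: decomposition.** Condition on a pilot set for which the algorithm does not stop. The weights are now fixed. The pilot error $d=u-\tilde u\sim\mathcal N(0,G^{-1})$ depends only on the pilot donors' noise, and

$$
\mathbb E\|d\|^2\le C/(\eta q),\qquad\mathbb E\|d\|^4=O_\eta(q^{-2}).
$$

The residuals $x_i-b_i^\top\tilde u=b_i^\top d+s_i+\epsilon_i$ do not involve $u$. So the two terms in

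$$
\hat\mu-a^\top u=-a_w^\top(u-m)+\sum_jw_j(\hat t_j-\bar b_j^\top d) \tag{3}
$$

are independent. The first has mean zero and variance $a_w^\top\Sigma a_w$.

Let $T_j^\pm$ and $U_j^\pm$ count the valid and invalid donors in $D_j^\pm$, and put $t_j=(T_j^+-T_j^-)/(2n_j\hat\alpha_jA_1)$. Given all the donor noise, the $\hat T_j^\pm$ are independent, with means $T_j^\pm$ and variances $T_j^\pm U_j^\pm/q_j$. The second term of (3) therefore has mean square

$$
\mathbb E\Big(\sum_jw_j(t_j-\bar b_j^\top d)\Big)^2+\sum_jw_j^2\,\frac{\mathbb E(T_j^+U_j^++T_j^-U_j^-)}{4q_jn_j^2\hat\alpha_j^2A_1^2}, \tag{4}
$$

where the sums run over $w_j\ne0$. In Steps 2–4 we assume $\mathcal E$.

**Step 2: the first term of (4).** For standard normal $Z$ and all real $h$, Taylor's theorem gives

$$
\mathbb P(h+Z\in I_+)-\mathbb P(h+Z\in I_-)=2A_1h+O(h^2).
$$

Because $q=o(N)$, a usable cell contains $(1+o(1))n_j\hat\alpha_j$ valid non-pilot donors. Their average loading $b_j'$ is within $\eta$ of $\bar b_j$. Hence

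$$
\mathbb E(t_j\mid d)=(1+o(1))\,b_j'^\top d+O_\eta(\|d\|^2),\qquad\operatorname{Var}(t_j\mid d)=O_\eta(1/N).
$$

It follows that $\mathbb E(t_j-\bar b_j^\top d)^2\le C\eta/q$ for large $N$. Since $\sum_j|w_j|\le\eta^{-1/4}W$, Minkowski's inequality bounds the first term of (4) by $C\sqrt\eta\,W^2/q$.

**Step 3: the second term of (4).** Let $A_0=\int_{I_+}\varphi$, so that $A_1\ge x_*A_0$. By Lemma A.1(ii), every shift $h$ satisfies

$$
\mathbb P(h+Z\in I_+\cup I_-)=2\int_{I_+}\varphi(z)e^{-h^2/2}\cosh(hz)\,dz\le2A_0L(x_*+\eta)\le(1+C\eta)\frac{2A_0x_*^2}\kappa .
$$

This controls the invalid donors whatever their spillovers:

$$
\mathbb E(U_j^++U_j^-\mid d)\le(1+C\eta)\,n_j(1-\alpha_j)\,2A_0x_*^2/\kappa .
$$

Also $\mathbb E(T_j^\pm\mid d)\le n_j\alpha_j(A_0+C\|d\|)$. Given $d$, the valid and invalid counts are independent. For large $N$ we have $\alpha_j(1-\alpha_j)/\hat\alpha_j^2\le c_j^2$. So the second term of (4) is at most

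$$
(1+C\eta)\sum_j\frac{w_j^2c_j^2}{2\kappa q_j}\le\frac{1+C\eta}{1-2\eta}\,\frac{W^2}{\kappa q}.
$$

Thus on $\mathcal E$ the conditional risk is at most $(1+C\sqrt\eta)\min Q$.

**Step 4: bounding $\min Q$.** Let

$$
\mathcal V=\{v:|\bar b_j^\top v|\le c_j\text{ for all usable }j\}.
$$

Take $v\in\mathcal V$ with $\|v\|\le r$. The function $\rho$ is 1-Lipschitz and $\rho(\sqrt{(1-\alpha)/\alpha})=1-\alpha$. There are three kinds of cell.

- In a usable cell, $\rho(b_i^\top v)\le1-\alpha_j+C\eta^{1/4}$.
- In a large unusable cell, $\rho(b_i^\top v)\le1\le1-\alpha_j+2\eta$.
- The remaining cells contain at most $\eta N$ donors in total.

Hence $F(v)\le\lambda+C\eta^{1/4}$. For small $\eta$, Lemma B.1(i) then excludes $\|v\|=r$. As $\mathcal V$ is convex and contains $0$, it lies inside the ball of radius $r$. So $F\le\lambda+C\eta^{1/4}$ on all of $\mathcal V$.

Let $w$ minimise the convex, coercive function $Q$, and put $v_0=\Sigma a_w$. The optimality conditions are

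$$
|\bar b_j^\top v_0|\le\frac{c_jW}{\kappa q},\qquad w_j\bar b_j^\top v_0=\frac{c_j|w_j|W}{\kappa q}.
$$

If $W=0$, every multiple of $v_0=\Sigma a\ne0$ would lie in the bounded set $\mathcal V$. So $W>0$, and $v=\kappa qv_0/W$ belongs to $\mathcal V$. The optimality conditions give

$$
a^\top v_0=Q(w),\qquad\kappa q+v^\top\Sigma^{-1}v=(\kappa q/W)^2Q(w).
$$

Thus $Q(w)=\Psi(v)$. By Lemma B.1(ii),

$$
\min Q\le H(\lambda+C\eta^{1/4})\le(1+C\eta^{1/4})H(\lambda).
$$

**Step 5: the event $\mathcal E^c$.** If the algorithm stops early, its conditional risk is $a^\top\Sigma a$. Otherwise $Q(w)\le Q(0)=a^\top\Sigma a$, so $(\sum_j|w_j|)^2=O_\eta(q\,a^\top\Sigma a)$. Also $|\hat t_j|\le1/(2\eta A_1)$. By (3) and Lemma B.1(iii), the conditional risk is $O_\eta(q^2H(\lambda))$ in both cases. So $\mathcal E^c$ contributes $o(H(\lambda))$.

Altogether $\limsup R(q)/H(\lambda)\le1+C\eta^{1/4}$. Let $\eta\to0$. ∎

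## C Proof of Theorem 3.3

Put $X=\sqrt{2\log(N/q)}$, which has order $\sqrt{\log N}$. We must show that $R^-(q)\sim4\lambda/((1-\lambda)qX^2)$. Constants $C$ may depend on all fixed parameters.

### C.1 Lower bound

We let the valid fraction move with $\theta$. Fix $0<\gamma<\lambda/3$ and set

$$
v=1,\qquad\theta_0=q^{-1/3},\qquad h=q^{-1/4},\qquad\alpha_\theta=(1-\lambda+2\gamma)e^{-\theta X/2}.
$$

Since $q\ge N^c$, there is a fixed integer $n\ge2$ with $h^{n-1}\le1/N$. Let $\ell_1,\dots,\ell_n$ be the Lagrange basis polynomials for the nodes $-h,\dots,-nh$. Give each $\theta+s_i$ the law

$$
\alpha_\theta\delta_\theta+\gamma\delta_{-1}+\sum_{j=1}^n\Big[\frac{\lambda-3\gamma}n+\alpha_0\ell_j(0)-\alpha_\theta\ell_j(\theta)\Big]\delta_{-jh}.
$$

The total mass is one, because $\sum_j\ell_j=1$. Each bracket is $(\lambda-3\gamma)/n+o(1)$, because $\theta_0/h\to0$ and $\theta_0X\to0$. So for large $N$ this is a probability measure, with $s_i\le0$ and $\mathbb P_\theta(s_i\ne0)\le\lambda-\gamma$. We apply Lemma A.2, dropping the index $i$.

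Up to terms free of $\theta$, the density $f(z)$ equals $\alpha_\theta E_z(\theta)$, where

$$
E_z(\theta)=\varphi(z-\theta)-\sum_j\ell_j(\theta)\varphi(z+jh).
$$

This function vanishes at the $n$ nodes, and $|E_z^{(n)}|\le C\varphi(z)e^{|z|}$ on $[-nh,nh]$. By Rolle's theorem, every lower derivative has a zero in that interval. Repeated integration gives

$$
|E_z|\le Ch^n\varphi(z)e^{|z|},\qquad|E_z'|\le Ch^{n-1}\varphi(z)e^{|z|}.
$$

Since $hX\le1$ and $f(z)\ge p(z)=\alpha_\theta\varphi(z-\theta)$, we obtain

$$
|\partial_\theta\log f(z)|\le Ce^{2|z|}/N .
$$

The unaudited data therefore contribute $O(1/N)$ to $\mathcal I$.

Uniformly over $|z|\le(1+\gamma)X$,

$$
\partial_\theta\log p-\partial_\theta\log f=z-\frac X2+o(1),\qquad\frac{f-p}p=(1+o(1))\frac{\lambda-3\gamma+\gamma e^{-z-1/2}}{\alpha_0}.
$$

If $z<-\sqrt X$ in this range, then $J(z)=O(X^2e^{-\sqrt X})=o(1)$. Otherwise $|z-X/2|\le(\frac12+\gamma)X$. So throughout the range,

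$$
J(z)\le J_*:=(1+o(1))\,\frac{\alpha_0}{\lambda-3\gamma}\Big(\frac12+\gamma\Big)^2X^2 .
$$

For all $z$ we have $p/(f-p)\le Ce^{2|z|}$ and $f\le\varphi(z)e^{|z|}$. Hence $fJ\le CX^2\varphi(z)e^{7|z|}$. Auditing *every* donor outside the range therefore contributes at most

$$
CNX^2\int_{|z|>(1+\gamma)X}\varphi(z)e^{7|z|}dz\le Ne^{-(1+\gamma)^2X^2/2+O(X)}=o(q).
$$

We may thus take $\mathcal I=qJ_*+o(q)$. Since $\Sigma^{-1}+\pi^2/\theta_0^2=o(q)$, Lemma A.2 gives $R^-(q)\ge(1-o(1))/(qJ_*)$. Let $\gamma\to0$.

### C.2 Upper bound

Fix a small $\eta$. Put $X'=(1-\eta)X$, $I_1=[1,2]$ and $I_2=[X',X'+1]$. Let $P_j(t)=\mathbb P(t+Z\in I_j)$ and $\Lambda=\log(P_2/P_1)$. Since

$$
(\log P_j)'(t)=\mathbb E(t+Z\mid t+Z\in I_j)-t,
$$

we have $\Lambda'\ge X'-2$ everywhere.

Audit a uniform pilot sample of size $q_0=\lceil\eta q\rceil$. If fewer than $(1-\lambda)q_0/2$ of these donors are valid, output $m$. Otherwise let $\tilde u$ be the mean of the valid ones, and put $d=u-\tilde u$.

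Let $D_j$ be the non-pilot donors with $x_i-\tilde u\in I_j$. Estimate the valid fraction $\pi_j$ of $D_j$ by $\hat\pi_j$, using $q_1=\lfloor(1-2\eta)q/2\rfloor$ uniform audits with replacement. Output $\tilde u+\hat d$, where

$$
\hat d=\Lambda^{-1}\Big(\log\frac{|D_2|\hat\pi_2}{|D_1|\hat\pi_1}\Big),
$$

clipped to $[-1,1]$ and set to zero if undefined.

Call an event *negligible* if its probability is smaller than every power of $1/N$. The error of the procedure is either $|u-m|$ or at most $1+|d|$, so it has a bounded fourth moment. Negligible events can therefore be ignored, by the Cauchy–Schwarz inequality.

Outside a negligible event, the pilot succeeds and $|d|\le1$. Condition on such a pilot. For large $N$,

$$
NP_j(d)\ge N\varphi(X'+2)\ge qN^{c\eta}.
$$

Both windows lie to the right of $d$, so $s_i\le0$ implies $P_j(d+s_i)\le P_j(d)$. Let $N'\ge(1-\lambda)N-q_0$ be the number of valid non-pilot donors. By Chernoff bounds, outside a negligible event:

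- $D_j$ contains $N'P_j(d)\big(1+O(q^{-1/2}N^{-c\eta/4})\big)$ valid donors.
- $D_j$ contains at most $(\lambda+o(1))NP_j(d)$ invalid donors, so $\pi_j\ge1-\lambda-o(1)$.

By Hoeffding's inequality, $|\hat\pi_j-\pi_j|\le q^{-1/3}$ outside a further negligible event. Expanding the logarithms gives

$$
(X'-2)\,|\hat d-d|\le\Big|\frac{\hat\pi_2-\pi_2}{\pi_2}-\frac{\hat\pi_1-\pi_1}{\pi_1}\Big|+o(q^{-1/2}).
$$

Given the pilot and the donor data, the two fractions are independent and centred. Each has variance

$$
\frac{1-\pi_j}{\pi_jq_1}\le\frac{\lambda+o(1)}{(1-\lambda)q_1}.
$$

The risk is therefore at most

$$
\frac{1+o(1)}{(1-2\eta)(1-\eta)^2}\cdot\frac{4\lambda}{(1-\lambda)qX^2},
$$

uniformly in $s$. Letting $\eta\to0$ completes the proof. ∎
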